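# Inverse Game Theory for Smoothed Sparse Network Games: a Phase Transition in the Blessing of Bounded Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader can learn the payoffs of one quantal-response follower from polynomially many of his actions (Wu, Shen, Fang and Xu, 2022). We ask whether this remains true when many followers also react to one another, so that one public commitment moves all of them at once. We study $K$ followers, with boundedly many actions and fixed rationality $\lambda$, who play a logit equilibrium on an unknown network of bounded degree. The game is smoothed: the direct effects of the leader's actions on the followers' payoffs are randomly perturbed.

Suppose that play near one status quo action stays close to polynomially many equilibria with polynomial condition numbers. We then recover all payoffs, up to strategically irrelevant shifts, in polynomial time, even if the leader has only two actions. The condition holds automatically in zero-sum polymatrix games. It also holds whenever $\lambda J<4$, where the constant $J$ bounds the total influence on a follower. In that case a leader with $m\ge 1+\ln(K/\delta)$ actions needs only $O(m\log(mK/\delta)/\epsilon^2)$ samples at a fixed perturbation size, as if the followers did not interact. The constant $4$ is sharp: for $J\le2$ and $\lambda J>4$, with small perturbations and adversarial equilibrium selection, $2^{\Omega(K)}$ samples can be necessary. Our main tool is a transcendence estimate for logit equilibria whose constants do not depend on the number of players.

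## 1 Introduction

Inverse game theory seeks the payoffs behind observed equilibrium behavior [3]. A platform would like to know why sellers respond to its fees as they do, and a regulator would like to know why firms comply with a rule. For a Stackelberg game with one follower, Wu et al. [1] found that bounded rationality makes this task easy. A follower who obeys the logit quantal response model [2] reveals his payoff differences through his choice frequencies. Their algorithm PURE therefore plays each pure strategy repeatedly and inverts the logit map. They leave more general games, and other models of bounded rationality, as future work.

Sellers and firms also watch each other. This creates a difficulty that is absent with one follower. When a policy changes and a firm reacts, it may be reacting to the policy or to its competitors' reactions. The leader cannot hold the competitors fixed, because her commitment is public. Nor can she use correlations, because equilibrium actions are independent given the commitment.

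**Where the Information Comes From.** Suppose Ann and Bob each decide whether to adopt a product. Bob ignores Ann. He adopts with probability $1/2$ under leader action $1$ and with probability $3/4$ under action $2$. Table 1 shows two possibilities for Ann. In Game I she cares only about the leader, and in Game II only about Bob.

| | Game I, Bob adopts | Game I, Bob declines | Game II, Bob adopts | Game II, Bob declines |
|---|---|---|---|---|
| Leader plays 1 | $0$ | $0$ | $1/2$ | $-1/2$ |
| Leader plays 2 | $1/4$ | $1/4$ | $1/2$ | $-1/2$ |

*Table 1: Ann's gain from adopting, in two games that pure commitments cannot distinguish.*

If Bob's adoption probability were linear in the commitment, mixed commitments could not distinguish the games either. A logit response is curved, however. At the uniform commitment Ann's expected gain is $0.125$ in Game I and about $0.134$ in Game II.

In a large network, Bob's response is defined implicitly by a fixed point involving everyone. With thousands of payoffs to tune, one might expect that the other players could flatten his response almost perfectly. We prove that they cannot do so near a well-conditioned equilibrium, once the direct effects of the leader's actions contain a little randomness.

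**Our Results.** Fix the degree $d$, the number $n$ of actions per follower, and $\lambda$. Let $\sigma$ be the size of the perturbation. Suppose play near the status quo stays close to one of $N$ equilibria with condition number at most $\kappa$ (Definition 1). Theorem 1 recovers all payoff differences to accuracy $\epsilon$, with probability $1-\delta$, from

$$
O\!\left(\Big(\frac{\kappa N}{\sigma}\Big(\frac K\delta\Big)^{\frac1{m-1}}\Big)^{A}\cdot\frac{m\log(mK/\delta)}{\epsilon^2}\right)
$$

samples, where $A$ depends only on $d$ and $n$. The second factor is the cost of PURE for $K$ followers who do not interact. The first factor is the price of interaction. Polynomial dependence on each of $N$, $1/\sigma$ and $K^{1/(m-1)}$ is necessary (Theorem 2 and Proposition 2).

These bounds give a phase transition in rationality. Fix a bound $J\le 2$ on the total influence on a follower and a small $\sigma$, and give the leader $\Theta(\log K)$ actions. For $\lambda<4/J$, constant accuracy takes $O(\log^2K)$ samples. For $\lambda>4/J$, it can take $2^{\Omega(K)}$ samples under adversarial equilibrium selection, already with two actions per follower and degree three.

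The exponent $A$ given by our proof is very large, so these are results about complexity rather than a practical procedure.

## 2 Related Work

**Learning in Stackelberg Games.** Learning to commit against one perfectly rational follower can require exponentially many queries [4, 5, 6]. Under quantal response, Haghtalab et al. [7] recover payoffs in security games, and Wu et al. [1] recover them in general two-player games. In both works the learner chooses the entire input to the follower's response function. Here much of that input is produced by an unknown equilibrium.

**Inverse Game Theory with Several Players.** Kuleshov and Schrijvers [3] study the complexity of finding some game that rationalizes given equilibria. Ling et al. [8] fit zero-sum games to logit equilibria. Liao et al. [9] prove finite-sample recovery for such games under a rank condition on the observed play. Our main work is to prove a quantitative rank condition. Alanqary et al. [10] recover general games, but their learner controls each player's beliefs through private recommendations. Ghoshal and Honorio [11] learn the pure equilibria of a graphical game from noisy samples of those equilibria. Sparse Ising models can be learned from correlations [12], which are absent here.

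**Social Interactions.** The ambiguity in Table 1 is a form of Manski's reflection problem [13]. The idea that nonlinear choice probabilities can resolve it is due to Brock and Durlauf [14], whose model also has a threshold for multiple equilibria. Identification in general discrete games usually rests on exclusion restrictions, that is, on variables that shift one player's payoff and not another's [15, 16]. We are not aware of an earlier polynomial sample bound for recovering a network game from public commitments that assumes neither such variables nor a rank condition.

**Techniques.** We use smoothed analysis [17] and the Carbery–Wright inequality [18]. Turning the cofactors of a Wronskian-type matrix into a relation with polynomial coefficients is a classical device in transcendence theory [19]. The condition $\lambda J<4$ is of Dobrushin's type [20]. Our exponential lower bound adapts the redundant digit expansions used for robust analog-to-digital conversion [21].

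## 3 Problem Formulation

**Game Setup.** The leader (she) has $m\ge2$ actions. There are $K$ followers (he), each with $n\ge2$ actions, on an undirected graph of maximum degree at most $d$, where $d\ge1$. When the leader plays $i$ and the followers play $a\in[n]^K$, follower $k$ receives

$$V^k(i,a)=\bar V^k(i,a)+b^k_i(a_k).$$

The base payoff $\bar V^k\in[0,1]$ is arbitrary, except that it depends on $a$ only through the actions of $k$ and his neighbors. Leader action $1$ is the *status quo* and has $b_1^k=0$. For $i\ge2$, the *bonuses* $b_i^k(j)$ are independent and uniform on $[0,\sigma]$, where $0<\sigma\le1$. They are drawn once, after the base game is fixed. The leader neither chooses nor sees them.

As in [1], only payoff differences affect behavior. For $j<n$, let

$$P^k_j(i,a)=\lambda\big[V^k(i,j,a_{-k})-V^k(i,n,a_{-k})\big]\in[-2\lambda,2\lambda].$$

We extend all tables to independent mixed strategies by taking expectations. A vector $z\in\mathbb R^{K(n-1)}$ of log-odds defines the profile $y=s(z)$, where $y^k_j\propto e^{z^k_j}$ and $z^k_n=0$. Put $R_i(z)=P(i,s(z))$. A *logit equilibrium* at commitment $x\in\Delta_m$ is a solution of

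$$z=\sum_i x_iR_i(z).$$

Let $G(z)=z-R_1(z)$. The status quo equilibria are the zeros of $G$. The *condition number* of such a zero $z^*$ is $\|\nabla G(z^*)^{-1}\|$.

Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or table, the largest absolute coefficient of a polynomial, or the induced $\ell_\infty$ norm of a linear map. The letters $c,C$ denote positive constants that depend only on $d,n,\lambda$ and may change between occurrences.

**Learning Problem.** A *selection* assigns an equilibrium $z(x)$ to each commitment. It may depend on the realized game, and it is fixed before sampling starts. In each round the leader chooses $x$ and observes one action profile drawn from $y(x)=s(z(x))$. She knows $\lambda$ and $d$, but not the graph, the payoffs or the selection. She achieves *$\epsilon$-recovery* if she outputs $\hat P$ with $\|\hat P-P\|\le\lambda\epsilon$. For one follower this implies logit distance at most $\epsilon$ in the sense of [1].

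**Definition 1 (Anchored Selection).** Let $\kappa\ge1$. A selection is *$(N,\kappa)$-anchored* if there is a set $Z$ of at most $N$ status quo equilibria, not depending on the bonuses, such that each has condition number at most $\kappa$ and

$$\min_{z^*\in Z}\|z(x)-z^*\|\le\kappa(1-x_1)\qquad\text{whenever }1-x_1\le1/\kappa .$$

This definition only limits how much play moves near the status quo. It does not require play to vary in an informative way.

**Definition 2 (Coupling).** The *influence* $J_{kl}$ of $l$ on $k$ is the largest change in a difference $V^k(i,j,a_{-k})-V^k(i,j',a_{-k})$ caused by changing $a_l$ alone. The game has *coupling* at most $J$ if $\sum_lJ_{kl}\le J$ for all $k$.

Bonuses do not change influences. An $\epsilon$-recovery estimates each influence within $4\epsilon$. Thresholding therefore finds every link of influence above $8\epsilon$ and reports no false link.

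## 4 Theoretical Results

### 4.1 Warm-up: Learning from the Equilibrium Curve

Suppose first that the leader sees exact mixed strategies. Fix a status quo equilibrium $z^*$ with condition number at most $\kappa\ge1$ and a leader action $v\ge2$. For $0\le t\le\tau_0=c/\kappa^2$, the commitments $(1-t)e_1+te_v$ have a unique equilibrium near $z^*$ (Lemma 3). We call its profile $y(t)$ the *branch* through $z^*$.

Two candidate tables for one follower, each with at most $d$ neighbors, differ by a table on a set $S$ of at most $2d$ followers. Along the branch, their predictions differ by $Q(y(t))+tQ'(y(t))$ for some $Q,Q':[n]^S\to\mathbb R$. We must show that this function cannot be small unless both tables are small.

**Proposition 1 (Equilibrium Curves Bend).** *There are integers $\bar r,A_0\ge1$, depending only on $d$ and $n$, with the following property. Fix $z^*$, $v$ and $S$ as above, independently of the bonuses, and let $p\in(0,1)$. With probability at least $1-p$ over the bonuses of action $v$, for all $Q,Q'$ the function $Q(y(t))+tQ'(y(t))$ has a Taylor coefficient at $0$ of degree at most $\bar r$ and absolute value at least*

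$$c\,(\sigma p/\kappa)^{A_0}\big(\|Q\|+\|Q'\|\big).$$

In particular, the branch almost surely determines the payoff differences under actions $1$ and $v$, among all games of degree at most $d$. Neither $\bar r$ nor the bound involves $K$. This comes from the next lemma. For $a\in[n]^S$ write $\psi_a(y)=\prod_{l\in S}y^l_{a_l}$, so that $Q(y)=\sum_aQ(a)\psi_a(y)$.

**Lemma 1 (Dimension-Free Zero Estimate).** *Let $z^*$ be a status quo equilibrium with $\nabla G(z^*)$ invertible. Let $\Phi$ be the local inverse of $G$ with $\Phi(0)=z^*$, and put $\phi_a=\psi_a\circ s\circ\Phi$, where $|S|\le2d$. For every $E$ there are $\mu=\mu(E,d,n)$ and $c_E=c_E(d,n,\lambda)>0$ such that the following holds. If the $q_a$ are polynomials of degree at most $E$ on $\mathbb R^{K(n-1)}$, then $\sum_aq_a\phi_a$ has a Taylor coefficient at $0$ of degree at most $\mu$ and absolute value at least $c_E\max_a\|q_a\|$.*

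*Proof Sketch.* The equilibrium map $\Phi$ is global, but its inverse $G$ is local. A monomial of $q_a$ involves boundedly many followers. We freeze all other followers outside $S$ and substitute $G$. What remains is an exponential polynomial in boundedly many variables, which cannot vanish to high order. This gives Lemma 1.

For Proposition 1, the Taylor coefficients along the branch are polynomials in the bonuses. We build a large minor of the Taylor matrix one row at a time, applying Lemma 1 to its cofactors. Anti-concentration shows that the minor is large at random bonuses. The full proofs are in Appendices A and B. ∎

### 4.2 The Main Result: Learning from Sampled Actions

**Theorem 1.** *There is $A=A(d,n)$ such that the following holds for every base game of degree at most $d$, every $m\ge2$, and all $\epsilon,\delta\in(0,1/3]$. Suppose the selection is $(N,\kappa)$-anchored. Given $N,\kappa,\sigma$, the algorithm NUDGE achieves $\epsilon$-recovery with probability at least $1-\delta$ over the bonuses and the samples, using*

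$$T\le C\Big(\frac{\kappa N}{\sigma}\Big(\frac K\delta\Big)^{\frac1{m-1}}\Big)^{A}\,\frac{m\ln(mK/\delta)}{\epsilon^2}$$

*non-adaptive samples. Its running time is polynomial in $T$ and $K^d$.*

NUDGE makes small moves away from the status quo and then runs a sparse regression. It never computes an equilibrium. Its parameters $L,M,\tau,\gamma,B$ are set in Appendix C.

**Algorithm 1 (NUDGE).**

1. For each $i\in[m]$, $v\in\{2,\dots,L+1\}$ and $t\in\mathcal T=\{\tau/M,2\tau/M,\dots,\tau\}$, commit for $B$ rounds to
$$x_{ivt}=(1-t-\gamma)e_1+te_v+\gamma e_i .$$
2. At each commitment, compute the empirical marginals $\hat y^k$. Compute their log-odds $\hat z^k$ after raising any entry below $\rho=e^{-2\lambda}/n$ to $\rho$.
3. For an array $f$ indexed by the commitments, define the seminorm
$$|f|_*=\max_i\frac1L\sum_v\max_t|f_{ivt}|.$$
4. For each $k$, output tables $\hat P^k$ that minimize $\max_j|\hat z^k_j-\hat P^k_j(x,\hat y)|_*$. The minimum is over tables with entries in $[-2\lambda,2\lambda]$ that depend on the leader and on at most $d$ other followers. Each choice of these followers gives one linear program.

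*Proof Sketch.* For each set $S$, at least half of the directions $v$ satisfy Proposition 1 at every anchor. Among any $M$ commitments, $\bar r+1$ share an anchor. Interpolation on these converts a large Taylor coefficient into a large value. The small weight $\gamma$ exposes the payoffs under action $i$ while barely moving the followers. Appendix C gives the full proof. ∎

Anchoring holds in several standard settings (Appendix D).

**Corollary 1.**

*(a) If the coupling is at most $J$ and $\alpha=\lambda J/4<1$, every selection is $(1,C/(1-\alpha))$-anchored. Hence, for fixed $d,n,\lambda,J,\sigma$ and $m\ge1+\ln(K/\delta)$, NUDGE uses $O(m\ln(mK/\delta)/\epsilon^2)$ samples. After $\epsilon$-recovery, every equilibrium of the learned game, at every commitment, is within $2\lambda\epsilon/(1-\alpha)$ of the true one.*

*(b) Suppose the status quo is a zero-sum polymatrix game: $V^k(1,a)=u^k(a_k)+\sum_lW^{kl}(a_k,a_l)$ with $W^{kl}=-(W^{lk})^\top$. Then, for any $\lambda$, every selection is $(1,C\sqrt K)$-anchored.*

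*(c) In any game and for any $\lambda$, suppose $z(e_1)$ is fixed before the bonuses and has condition number at most $\kappa_0\ge1$. If the selection is continuous on $\{x:1-x_1\le\eta\}$, it is $(1,\max\{1/\eta,C\kappa_0^2\})$-anchored.*

### 4.3 The Reach of the Blessing

**Too Much Rationality.** The threshold in Corollary 1(a) cannot be raised. Both lower bounds below allow adaptive learners and are proved in Appendix E.

**Theorem 2.** *Let $J\le2$ and $\lambda J>4$. There are $\sigma_0>0$ and $\kappa$, depending only on $\lambda$ and $J$, with the following property. Let $\sigma\le\sigma_0$, $m\ge2$, $K\ge4$ and $H=\lfloor(K-1)/3\rfloor$. There are two base games with $n=2$, $d=3$ and coupling at most $J$, each with a $(2^H,\kappa)$-anchored selection, such that achieving $\epsilon$-recovery in both with probability $2/3$, for any $\epsilon<1/\lambda$, requires at least $(16/9)^H$ samples.*

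With $N=2^H$, this is at least $N^{4/5}$.

*Proof Sketch.* Above the threshold, two coordinating followers have two stable equilibria and so can store a bit. A chain of followers converts $H$ such bits into a real number. At each commitment, the selection sets the bits so that the head of the chain mixes almost exactly evenly. His influence on another follower is then nearly invisible. ∎

**Too Few Leader Actions.** Even below the threshold, a leader with few actions pays a power of $K$.

**Proposition 2.** *Let $K\ge6$ and $\epsilon\le\min\{1/2,1/(2\lambda)\}$. Suppose a learner achieves $\epsilon$-recovery with probability $2/3$ for all base games with $n=2$, $d=1$ and coupling at most $4\epsilon$. Then it uses at least $(K/9)^{2/(m-1)}/(5\lambda^4\sigma^2\epsilon^2)$ samples.*

**Beyond Logit.** Table 1 shows that a linear response can make recovery impossible. The property of logit that we use is transcendence.

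**Proposition 3.** *Replace the logit map by a known real-analytic map $s:\mathbb R^{n-1}\to\Delta_n$. Suppose $(s_1,\dots,s_{n-1})$ is injective with invertible derivative, and no nonzero polynomial vanishes on its graph. Then Theorem 1 holds, with step 2 inverting $s$ and with $A,C$ depending on $d,n,\lambda,s$. In particular, it holds for binary probit followers.*

## 5 Conclusion

In smoothed sparse network games, payoffs can be recovered efficiently as long as play near a status quo stays close to few, well-conditioned equilibria. Sufficiently bounded rationality guarantees this. Beyond a sharp threshold, equilibrium selection can hide payoffs for exponentially long.

Three questions remain. We do not know whether the dependence on $\kappa$ is necessary. Our bound on $A$ is doubly exponential in $n^{2d}$, and we have not tried to optimize it. Finally, the zero estimate relies on bounded degree, so dense networks need a different argument.

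## A Proof of Lemma 1

In this appendix, constants may also depend on $E$. Put $\mu=(E+2d)\,n\,(E+2)^2$. Polynomials in a strategy $y^l$ use its first $n-1$ coordinates as variables.

**Lemma 2.** *Let $I$ be a set of at most $E+2d$ followers. Let $\Psi(z,y)$ be a polynomial in the blocks $z^l,y^l$ for $l\in I$, of degree at most $E+1$ in each block. Suppose that, at some point with $\|z\|\le2\lambda$, all Taylor coefficients of $\Psi(z,s(z))$ of degree at most $\mu$ are bounded by $1$. Then $\|\Psi\|\le C$.*

*Proof.* We first show that the linear map from $\Psi$ to these Taylor coefficients is injective. Suppose they all vanish. Then so do those of

$$\Psi(z,s(z))\prod_{l\in I}\Big(1+\sum_{j<n}e^{z^l_j}\Big)^{E+1}.\tag{1}$$

This function lies in the tensor product, over the $|I|(n-1)$ variables, of the space spanned by $u^ie^{ju}$ with $0\le i,j\le E+1$. That space is the solution space of a constant-coefficient differential equation of order $(E+2)^2$. Its members are determined by their first $(E+2)^2$ Taylor coefficients at any point. A member of the tensor product is therefore determined by its coefficients of total degree at most $\mu$. So (1) is identically zero.

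The functions $u^ie^{ju}$ are linearly independent, so (1) remains zero when each $e^{z^l_j}$ is replaced by an independent positive variable. Thus $\Psi(z,y)=0$ for all $z$ and all interior $y$, and $\Psi=0$.

The linear map acts on a space of bounded dimension and depends continuously on the base point. Compactness of the box gives a uniform bound. ∎

*Proof of Lemma 1.* Write $\beta$ for the argument of $F=\sum_aq_a\phi_a$. By scaling, it suffices to assume that all Taylor coefficients of $F$ of degree at most $\mu$ are bounded by $1$, and to prove $\|q_a\|\le C$. We bound the coefficients of the $q_a$ by downward induction on their degree, starting from $E$.

Fix a monomial $\beta^\nu$, and suppose all coefficients of higher degree are bounded. Let $I$ consist of $S$ and the followers whose variables occur in $\beta^\nu$. Let $\partial I$ be the set of neighbors of $I$ outside $I$. Then $|I|\le E+2d$ and $|\partial I|\le d|I|$.

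Freeze $z^l$ at its equilibrium value for all $l\notin I$. With $y=s(z)$,

$$
G^k(z)=\begin{cases}z^k-P^k(1,y),&k\in I,\\ z^{*k}-P^k(1,y),&k\in\partial I,\\ 0,&\text{otherwise.}\end{cases}
$$

Write $\beta_\partial(y)$ for the vector in the second line. Since $\Phi(G(z))=z$ near $z^*$,

$$F(G(z))=\sum_aq_a(G(z))\,\psi_a(s(z))=\Psi(z_I,s(z_I)),$$

where

$$\Psi(z_I,y_I)=\sum_aq_a\big(z_I-P^I(1,y),\,\beta_\partial(y),\,0\big)\,\psi_a(y).$$

Each $P^k$ and each $\psi_a$ is affine in each block $y^l$. Hence $\Psi$ satisfies the degree bounds of Lemma 2.

The restricted map $G$ vanishes at $z^*$. It has boundedly many inputs, boundedly many nonzero outputs, and bounded derivatives up to order $\mu$. By the chain rule, the Taylor coefficients of the restricted $F\circ G$ of degree at most $\mu$ are bounded. Lemma 2 gives $\|\Psi\|\le C$.

Now substitute $z_I=\beta_I+P^I(1,y)$. The resulting polynomial

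$$\sum_aq_a\big(\beta_I,\beta_\partial(y),0\big)\,\psi_a(y)$$

in the independent variables $\beta_I,y_I$ also has bounded coefficients. Its coefficient of $\beta^\nu$ is

$$\sum_a[q_a]_\nu\,\psi_a(y)+\sum_a\sum_{\nu'\ne0}[q_a]_{\nu+\nu'}\,\beta_\partial(y)^{\nu'}\psi_a(y),$$

where $[q_a]_\nu$ denotes a coefficient of $q_a$ and $\nu'$ ranges over exponents supported on $\partial I$. The second sum has boundedly many terms. Each is bounded on strategy profiles, by the induction hypothesis. Evaluating at a pure profile $y_I$ that extends $a$ gives $|[q_a]_\nu|\le C$. The induction has $E+1$ levels, so the final constant does not depend on $K$. ∎

## B Proof of Proposition 1

Put $G_t=G-t(R_v-R_1)$. For $t\in[0,1]$, its real zeros are the equilibria at $(1-t)e_1+te_v$.

**Lemma 3 (Branches).** *There are constants $c_2\le c_1\le1/2$ such that the following holds with $\tau_0=c_2/\kappa^2$. For complex $|t|\le\tau_0$, the map $G_t$ has a unique zero $\zeta(t)$ in the complex ball $\mathcal B=\{\|z-z^*\|\le c_1/\kappa\}$. This zero is holomorphic in $t$ and real for real $t$. Moreover,*

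$$\|z-\zeta(t)\|\le2\kappa\|G_t(z)\|\qquad\text{for all }z\in\mathcal B.\tag{2}$$

*Proof.* If $\|\operatorname{Im}z\|\le1$, each block of $s(z)$ has $\ell_1$ norm at most $1/\cos1<2$. Hence $\|R_i(z)\|\le2^{d+1}\lambda$. By Cauchy's estimates, the first two derivatives of $R_i$ have norm at most $C$ where $\|\operatorname{Im}z\|\le1/2$.

Consider the map $z\mapsto z-\nabla G(z^*)^{-1}G_t(z)$. On $\mathcal B$ its derivative has norm at most $C(c_1+\kappa|t|)$. It moves $z^*$ by at most $C\kappa|t|$. Choosing first $c_1$ and then $c_2$ small makes it a $\frac12$-contraction of $\mathcal B$ into itself. Its iterates from $z^*$ are holomorphic in $t$, are real for real $t$, and converge uniformly. The distance from $z$ to the fixed point is at most twice the displacement of $z$, which gives (2). ∎

The branch is $y(t)=s(\zeta(t))$.

**Step 1: Taylor coefficients are polynomials in the bonuses.** Condition on the values $b_v^k(n)$. Then $R_v-R_1=\bar R+b$, where $\bar R$ is a fixed map and $b=(\lambda b_v^k(j))_{k,\,j<n}$ is uniform on a cube of side $\lambda\sigma$.

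Let $\Phi(t,\beta)$ be the analytic solution of $G(z)-t\bar R(z)=\beta$ near $z^*$. Then $\Phi(0,\cdot)$ is the map of Lemma 1, and $\zeta(t)=\Phi(t,tb)$ for small $t$. So the coefficient of $t^r$ in $\psi_a(y(t))$ is a polynomial in $b$ of degree at most $r$. Its part of degree $r$ is $\phi_a^{(r)}(b)$, the homogeneous Taylor term of $\phi_a$ of degree $r$. We set $\phi_a^{(r)}=0$ for $r<0$.

List the pairs in $[n]^S\times\{0,1\}$ as $(a_u,\pi_u)$ for $u=1,\dots,n'$, where $n'=2n^{|S|}$. Put

$$f_u(t)=t^{\pi_u}\psi_{a_u}(y(t)).$$

The coefficient $[t^r]f_u$ has degree at most $r-\pi_u$ in $b$. Its part of that degree is $X_{r,u}=\phi_{a_u}^{(r-\pi_u)}$.

**Step 2: A minor with a large coefficient.** We claim that for each $\ell\le n'$ there are rows $r_1,\dots,r_\ell$, bounded in terms of $d$ and $n$, such that the polynomial $\Delta_\ell=\det(X_{r_i,u})_{i,u\le\ell}$ satisfies $\|\Delta_\ell\|\ge c$. We start from $\Delta_0=1$.

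Given $\Delta_\ell$, add column $\ell+1$ and a row $r$. Expanding along the new row gives the determinant

$$\sum_{u\le\ell+1}p_uX_{r,u},\tag{3}$$

where the cofactors $p_u$ do not depend on $r$, and $p_{\ell+1}=\Delta_\ell$.

Let $h=\sum_{i\le\ell}r_i-\sum_{u\le\ell+1}\pi_u$. Each $p_u$ is zero or homogeneous of degree $h+\pi_u$. Since $\Delta_\ell\ne0$, we have $h\ge-1$. Define

$$q_a=\sum_{u\le\ell+1:\ a_u=a}p_u .$$

Each $q_a$ has at most two summands, and they have different degrees. No cancellation occurs, so $\max_a\|q_a\|\ge\|\Delta_\ell\|$.

The homogeneous term of degree $h+r$ in $\sum_aq_a\phi_a$ is exactly (3), and it is zero when $r<0$. Apply Lemma 1 with $E=h+1$. It gives an $r$ with $0\le r\le\mu+1$ for which (3) has norm at least $c_E\|\Delta_\ell\|$. Take this $r$ as $r_{\ell+1}$. The claim follows, because there are at most $2n^{2d}$ steps.

Let $\bar r=\bar r(d,n)\ge1$ bound all the rows, and put

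$$\Delta(b)=\det\big([t^{r_i}]f_u\big)_{i,u\le n'} .$$

By Step 1, the top-degree part of $\Delta$ is $\Delta_{n'}$. So $\Delta$ has degree at most $\bar h=2n^{2d}\bar r$, and some monomial $b^\nu$ of top degree has a coefficient of absolute value at least $c$.

**Step 3: Anti-concentration.** Let $\mathcal L_\nu$ be the product of the orthonormal Legendre polynomials on $[0,\lambda\sigma]$ with degrees $\nu$. Every other monomial of $\Delta$ has a smaller exponent than $\nu$ in some coordinate, and so is orthogonal to $\mathcal L_\nu$. Therefore

$$(\mathbb E\Delta^2)^{1/2}\ge|\mathbb E[\Delta\mathcal L_\nu]|\ge c\,\sigma^{\bar h}.$$

The Carbery–Wright inequality [18, Theorem 8] states the following. For a nonzero polynomial $\Delta$ of degree at most $\bar h$, under a log-concave probability density in any dimension,

$$\Pr\big[|\Delta|\le\theta\,(\mathbb E\Delta^2)^{1/2}\big]\le C_0\,\bar h\,\theta^{1/\bar h},$$

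where $C_0$ is an absolute constant. So $|\Delta(b)|\ge c(\sigma p)^{\bar h}$ with probability at least $1-p$.

We have $|f_u(t)|\le4^d$ for complex $|t|\le\tau_0$. By Cauchy's estimates, the entries of the matrix $([t^{r_i}]f_u)$ are at most $C\tau_0^{-\bar r}$. By Cramer's rule, its inverse has norm at most $C\tau_0^{-\bar h}/|\Delta(b)|$. This matrix maps the entries of $(Q,Q')$ to Taylor coefficients of $Q(y(t))+tQ'(y(t))$. The proposition follows with $A_0=2\bar h$. ∎

## C Proof of Theorem 1

Set

$$L=\min\{m-1,\lceil\ln(K/\delta)\rceil\},\qquad p=\frac14\Big(\frac{\delta}{2(2K)^{2d}}\Big)^{2/L},\qquad M=(\bar r+1)N.$$

With constants chosen sufficiently small, in the order written, set

$$\omega=c\Big(\frac{\sigma p}{\kappa N}\Big)^{A_0},\quad \tau=\frac{c\,\omega\,\tau_0^{\bar r+1}}{M^{\bar r}},\quad g=c\,\omega\Big(\frac\tau M\Big)^{\bar r},\quad\gamma=\frac{cg}\kappa,\quad\xi=c\,\gamma g^2\epsilon .$$

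In particular, $\gamma\le g\le\tau\le\tau_0/2$. Finally, let

$$B=\Big\lceil\frac{4nM^2}{\xi^2}+\frac{8M\ln(2mK/\delta)}{L\xi^2}\Big\rceil .$$

**Step 1: Most directions are good.** Call $v$ *good for $S$* if the conclusion of Proposition 1 holds at every anchor in $Z$, with lower bound $\omega(\|Q\|+\|Q'\|)$. By a union bound over anchors, this fails with probability at most $p$. These events are independent across $v$.

At least half of the $L$ directions fail with probability at most $2^Lp^{L/2}$. There are at most $(2K)^{2d}$ sets $S$ of size at most $2d$. So with probability at least $1-\delta/2$, every such $S$ has at least $L/2$ good directions. Assume this from now on.

**Step 2: From derivatives to values.** Let $v$ be good for $S$, and let $y(t)$ be the branch through any anchor. We claim that every $\mathcal T'\subseteq\mathcal T$ of size $\bar r+1$ satisfies

$$\max_{t\in\mathcal T'}\big|Q(y(t))+tQ'(y(t))\big|\ge g\big(\|Q\|+\|Q'\|\big).\tag{4}$$

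Normalize so that $\|Q\|+\|Q'\|=1$. Let $f$ be the Taylor polynomial of degree $\bar r$ of the function on the left. The polynomial $u\mapsto f(\tau u)$ has a coefficient of absolute value at least $\omega\tau^{\bar r}$.

The points of $\mathcal T'/\tau$ lie in $[0,1]$ and are $1/M$-separated. Their Lagrange basis polynomials therefore have coefficients at most $(2M)^{\bar r}$. Hence

$$\max_{\mathcal T'}|f|\ge\frac{\omega\tau^{\bar r}}{(\bar r+1)(2M)^{\bar r}} .$$

By Cauchy's estimates, the Taylor remainder on $[0,\tau]$ is at most $C(\tau/\tau_0)^{\bar r+1}$. Our choice of $\tau$ makes this at most half of the last bound. This proves (4).

**Step 3: The commitments separate sparse tables.** Let $Q$ be a table on $[m]\times[n]^S$ with $|S|\le2d$. We show that

$$\|Q\|\le\frac{C}{\gamma g^2}\,\big|Q(x,y(x))\big|_* .\tag{5}$$

Write $Q_i=Q(i,\cdot)$ and $D_i=Q_i-Q_1$. At $x=x_{ivt}$,

$$Q(x,y)=Q_1(y)+tD_v(y)+\gamma D_i(y).$$

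Since $1-x_1\le\tau_0$, anchoring places $z(x)$ in the ball $\mathcal B$ of some anchor. The equilibrium equation reads $G_t(z(x))=\gamma(R_i-R_1)(z(x))$. By (2), $z(x)$ is within $8\lambda\kappa\gamma$ of that anchor's $\zeta(t)$, and it equals $\zeta(t)$ when $i=1$. For fixed $i$ and $v$, at least $\bar r+1$ of the $M$ values of $t$ share an anchor.

Let $F_{iv}=\max_t|Q(x_{ivt},y(x_{ivt}))|$, and let $v$ be good for $S$. For $i=1$, inequality (4) gives

$$\|Q_1\|+\|D_v\|\le F_{1v}/g .$$

For general $i$, apply (4) to the pair $(D_i,0)$. The map $z\mapsto D_i(s(z))$ is $C\|D_i\|$-Lipschitz, so

$$\max_t|D_i(y(x_{ivt}))|\ge(g-C\kappa\gamma)\|D_i\|\ge\tfrac g2\|D_i\| .$$

It follows that $\frac12\gamma g\|D_i\|\le F_{iv}+F_{1v}/g$. Averaging this bound and the bound on $\|Q_1\|$ over the at least $L/2$ good directions proves (5).

**Step 4: Sampling error.** Fix $i$ and a follower $l$, and consider

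$$\frac1L\sum_{v,t}\|\hat y^l_{ivt}-y^l(x_{ivt})\|_1 .$$

Its mean is at most $M\sqrt{n/B}\le\xi/2$. It depends on $LMB$ independent samples, each of which changes it by at most $2/(LB)$. By the bounded differences inequality, it exceeds $\xi$ with probability at most

$$\exp\big(-\xi^2LB/(8M)\big)\le\delta/(2mK).$$

So with probability at least $1-\delta/2$, the array of errors $\|\hat y^l-y^l\|_1$ has seminorm at most $\xi$ for every $l$.

All true probabilities are at least $\rho$, so $\|\hat z^k-z^k\|\le\|\hat y^k-y^k\|_1/\rho$. The true table $P^k$ is feasible in the regression, and it has objective value at most $C\xi$. The minimizer does at least as well.

The table $Q=\hat P^k_j-P^k_j$ therefore satisfies $|Q(x,\hat y)|_*\le C\xi$. It involves at most $2d$ followers and has $\|Q\|\le4\lambda$, so also $|Q(x,y(x))|_*\le C\xi$. By (5) and the choice of $\xi$, we get $\|Q\|\le\lambda\epsilon$.

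**Step 5: Cost.** The number of samples is

$$mLMB\le CM^3\xi^{-2}\,m\ln(mK/\delta).$$

Both $M$ and $\epsilon/\xi$ are at most $C$ times a power of $\kappa N/(\sigma p)$, with exponent depending only on $d$ and $n$. Also

$$1/p\le C(K/\delta)^{4d/L}\le C(K/\delta)^{4d/(m-1)}.$$

This gives the stated bound. The algorithm solves at most $K(K+1)^d$ linear programs, each of size polynomial in $T$. ∎

## D Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* Every equilibrium at $x$ satisfies $\|z\|\le2\lambda$ and

$$\|G(z)\|\le4\lambda(1-x_1).\tag{6}$$

For (a) and (b), it suffices to prove an error bound $\|z-z^*\|\le\kappa'\|G(z)\|$ on the box $\|z\|\le2\lambda$, where $z^*$ is a status quo equilibrium. One exists by Brouwer's theorem, and it is interior to the box because $\|z^*\|\le\lambda$. Letting $z\to z^*$ then bounds the condition number by $\kappa'$, and (6) gives anchoring with $\kappa=C\kappa'$.

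(a) Let $\|z\|_{\rm osc}=\max_{k,j,j'}|z^k_j-z^k_{j'}|$, with $z_n^k=0$. Then $\|z\|\le\|z\|_{\rm osc}\le2\|z\|$.

When log-odds move in direction $u$, the derivative of the probability of a set of actions is the covariance of its indicator with $u$. This is at most $\frac14\|u\|_{\rm osc}$. So each follower's strategies under $s(z)$ and $s(z')$ differ by at most $\frac14\|z-z'\|_{\rm osc}$ in total variation.

A change of $\theta$ in total variation by follower $l$ changes each payoff difference of $k$ by at most $J_{kl}\theta$. Hence every $R_i$, and every mixture of them, is an $\alpha$-contraction in $\|\cdot\|_{\rm osc}$. This gives the error bound with $\kappa'=2/(1-\alpha)$, and its analogue at every commitment. An equilibrium of the learned game has residual at most $\lambda\epsilon$ in the true game, which proves the prediction claim. The sample bound follows from Theorem 1, since $(K/\delta)^{1/(m-1)}\le e$.

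(b) Let $\bar s(z)$ list the first $n-1$ probabilities of each follower. It is the gradient of $\sum_k\ln(1+\sum_{j<n}e^{z^k_j})$. On the box, the Hessian of this function has eigenvalues in $[c,1]$. Antisymmetry of $W$ gives

$$\langle R_1(z)-R_1(z^*),\,\bar s(z)-\bar s(z^*)\rangle=0 .$$

Therefore

$$c\|z-z^*\|_2^2\le\langle G(z),\,\bar s(z)-\bar s(z^*)\rangle\le\|G(z)\|_2\,\|z-z^*\|_2 ,$$

and we may take $\kappa'=C\sqrt K$.

(c) Apply Lemma 3 at $z^*=z(e_1)$, with $\kappa_0$ in place of $\kappa$ and with $t=0$. While $z(x)\in\mathcal B$, inequalities (2) and (6) give

$$\|z(x)-z^*\|\le8\lambda\kappa_0(1-x_1).$$

Suppose $1-x_1\le\min\{\eta,c/\kappa_0^2\}$. The right side is then smaller than the radius of $\mathcal B$. By continuity, the selection cannot leave $\mathcal B$ along the segment from $e_1$ to $x$, so the bound holds at $x$. ∎

*Proof of Proposition 3.* Now $z$ denotes the scaled payoff differences, and the equilibrium equation is unchanged. The proof of Theorem 1 used the form of $s$ in three places.

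First, it used bounds on $s$ and its derivatives in a complex neighborhood of $[-2\lambda,2\lambda]^{n-1}$. These follow from analyticity and compactness.

Second, it used $\|\hat z^k-z^k\|\le C\|\hat y^k-y^k\|_1$. This holds if $\hat z^k$ is a point of the box whose image is nearest to $\hat y^k$, because $s$ is bi-Lipschitz on the box. A point that is nearest up to an additive $\xi$ suffices, and a grid search finds one.

Third, it used Lemma 2. If $\Psi(z,s(z))$ vanishes identically, then $\Psi=0$, by applying the hypothesis on the graph one block at a time. At each base point, the kernels of the Taylor maps thus form a decreasing chain of finite-dimensional spaces with zero intersection. Some Taylor map is injective, and it remains injective nearby. Compactness gives a single $\mu$ and a uniform constant.

Finally, the Gaussian distribution function is positive and decays faster than every power at $-\infty$. No algebraic function does so, so binary probit qualifies. ∎

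## E Proofs of the Lower Bounds

Give each follower the actions $\pm1$. For every leader action, let

$$\bar V^k=\frac12+\frac{a_k}\lambda\sum_lw_{kl}a_l .$$

Then $J_{kl}=4|w_{kl}|/\lambda$, and the payoffs lie in $[0,1]$ when the coupling is at most $2$. In terms of the half log-odds $h_k=z^k/2$, the equilibrium equations are

$$h_k=\sum_lw_{kl}\tanh h_l+\eta_k(x),\qquad \eta_k(x)=\frac\lambda2\sum_{i\ge2}x_i\big(b_i^k(+1)-b_i^k(-1)\big).$$

In particular, $|\eta_k(x)|\le\lambda\sigma(1-x_1)/2$.

We use two standard facts. Bernoulli distributions whose log-odds differ by $u$ have KL divergence at most $u^2/8$. If every round contributes divergence at most $D$, then the laws of $T$ adaptive rounds differ by at most $\sqrt{TD/2}$ in total variation, by the chain rule and Pinsker's inequality.

### E.1 Proof of Theorem 2

**The games.** Let $\alpha=\lambda J/4>1$. Take followers $0,1,\dots,H$ and a pair $k',k''$ for each $k\in[H]$. Any remaining followers are isolated. The equations are

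$$
\begin{aligned}
h_{k'}&=\alpha\tanh h_{k''}+\eta_{k'},\qquad h_{k''}=\alpha\tanh h_{k'}+\eta_{k''},\\
h_k&=\tfrac34\tanh h_{k+1}+\tfrac14\tanh h_{k'}+\eta_k\qquad(k\in[H],\ h_{H+1}:=0),\\
h_0&=\pm\tfrac12\tanh h_1+\eta_0 .
\end{aligned}
$$

The two games differ only in the sign in the last line. Both have degree at most $3$ and coupling at most $J$.

**Their equilibria.** Let $u^*>0$ solve $\alpha\tanh u^*=u^*$, and put $\theta=\frac14\tanh u^*$. By strict concavity, $\alpha\tanh'(u^*)<1$. Choose $\vartheta<1$ and an interval $I=[u^*-\Delta,u^*+\Delta]$ on which

$$\alpha\tanh'\le\vartheta\qquad\text{and}\qquad\tfrac14\tanh\in[0.9\,\theta,\,1.1\,\theta].$$

Choose $\sigma_0\le1$ so that $\lambda\sigma_0/2\le\min\{(1-\vartheta)\Delta,\,0.1\,\theta\}$.

Fix a sign for each pair, and restrict that pair to $I^2$ or $(-I)^2$ accordingly. The response map preserves this region. It contracts the region in the maximum norm with factor $\vartheta'=(3+\vartheta)/4$. So each sign vector gives exactly one equilibrium in its region at each commitment.

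At the status quo, these $2^H$ equilibria have condition number at most $1/(1-\vartheta')$. At $x$, each has moved by at most $\lambda(1-x_1)/(1-\vartheta')$ in log-odds. Hence every rule for choosing the signs is $(2^H,\kappa)$-anchored, with $\kappa=\max\{1,\lambda\}/(1-\vartheta')$.

**The selection.** Fix $x$ and the bonuses. Let $\xi_k=\frac14\tanh h_{k'}+\eta_k$ be the input to follower $k$. It has the sign chosen for pair $k$, and $|\xi_k|\in[0.8\theta,1.2\theta]$.

We define targets $g_k\in[-2\theta,2\theta]$, starting from $g_1=0$. Given $g_k$, give pair $k$ the sign of $g_k$, taking $+$ at zero. Then $|g_k-\xi_k|\le1.2\theta$. Since $\theta\le1/4$, we have $\frac34\tanh(2\theta)\ge1.2\theta$. So there is $g_{k+1}\in[-2\theta,2\theta]$ with

$$g_k=\tfrac34\tanh g_{k+1}+\xi_k .$$

The equilibrium with these signs satisfies $|h_k-g_k|\le\frac34|h_{k+1}-g_{k+1}|$. Therefore

$$|h_1|\le2\theta\,(3/4)^H\le\tfrac12(3/4)^H .$$

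**Indistinguishability.** Give both games the same bonuses. At every commitment, only follower $0$ behaves differently, and his log-odds differ by at most $(3/4)^H$. Each round contributes divergence at most $\frac18(9/16)^H$.

His payoff differences in the two games are $2/\lambda$ apart, so no output is an $\epsilon$-recovery of both. Success with probability $2/3$ in both games requires total variation at least $1/3$ for some value of the bonuses. Hence $\frac T{16}(9/16)^H\ge\frac19$, which gives $T\ge(16/9)^H$. ∎

### E.2 Proof of Proposition 2

Form $H=\lfloor K/2\rfloor$ pairs $(k,k')$. Let $w_{kk'}=\chi_k\lambda\epsilon$, where the $\chi_k$ are independent uniform signs, and let all other weights be zero. The coupling is $4\epsilon$, the equilibrium is unique, and an $\epsilon$-recovery reveals every sign.

Put $\theta=(3/H)^{1/(m-1)}\le1$. Call $k'$ *unresponsive* if

$$|b_i^{k'}(+1)-b_i^{k'}(-1)|\le\sigma\theta\qquad\text{for all }i\ge2 .$$

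This has probability at least $\theta^{m-1}=3/H$, independently across pairs. So some $k'$ is unresponsive, except with probability at most $e^{-3}<0.05$.

Condition on the bonuses, take the first such pair, and condition on all other signs. Flipping $\chi_k$ changes only the log-odds of follower $k$, and changes them by at most $2\lambda^2\epsilon\sigma\theta$. Each round therefore contributes divergence at most $D=\lambda^4\epsilon^2\sigma^2\theta^2/2$. The overall probability of recovery is at most

$$0.05+\tfrac12+\tfrac12\sqrt{TD/2}.$$

For this to reach $2/3$, we need $T\ge1/(5\lambda^4\epsilon^2\sigma^2\theta^2)$. Since $H\ge K/3$, the claim follows. ∎
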